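\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools,stmaryrd}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{noitemsep,topsep=2pt}

\newcommand{\coimp}{\Yleft}
\newcommand{\biG}{\mathsf{biG}}
\newcommand{\GK}{\mathfrak{GK}}
\newcommand{\KbiG}{\mathbf{K}\mathsf{biG}}
\newcommand{\KGtwo}{\mathbf{K}\mathsf{G}^2}
\newcommand{\KGpm}{\mathbf{K}\mathsf{G}^{2\pm}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\half}{\tfrac12}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\cK}{\mathbb{K}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Fb}{\mathsf{Fb}}
\newcommand{\Crisp}{\mathsf{Cr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Link}{\mathsf{Link}}

\begin{document}

\title{Paraconsistent G\"odel modal logic on fuzzy frames has no finite frame-sound axiomatisation}
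\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{No finite frame-sound axiomatisation}
\institute{}
\maketitle

\begin{abstract}
The paraconsistent G\"odel modal logic $\KGpm$ of B\'ilkov\'a, Frittella, and Kozhemiachenko has two accessibility relations and independent supports of truth and falsity. They left the axiomatisation of its fuzzy and crisp versions open. We prove that the fuzzy logic has \emph{no finite Hilbert calculus whose rules are schematic and preserve validity on each frame}. The same holds over finitely branching frames, and over frames with one crisp and one fuzzy equivalence relation.

Over all frames and over the finitely branching ones, the result is sharp. We give explicit infinite axiomatisations, and show that frame-sound rules with $\Theta(n)$ modal subformulas are necessary and sufficient for proving all valid formulas of modal depth $n$. The infinite family of axioms can be replaced with one L\"ob-style rule, which is admissible but not frame-sound. For the crisp logic, we give a finite frame-sound calculus.

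\keywords{G\"odel modal logic \and paraconsistent logic \and finite axiomatisability \and admissible rules}
\end{abstract}

\section{Introduction}\label{sec:introduction}
When truth and falsity are supported independently, a logical law has to pass two tests: it must always be fully true, and it must never be false to any degree. Often, a symmetry of the semantics makes the tests equivalent. One can then axiomatise the logic by adding De Morgan laws to a calculus for its negation-free part.

In paraconsistent G\"odel modal logic, this symmetry holds on crisp frames and fails on fuzzy ones. We determine what the failure costs in terms of axioms and rules.

\vspace{.5em}
\textbf{G\"odel modal logics and their calculi}
The G\"odel modal logic $\GK$ with $\Box$ and $\lozenge$ has finite Hilbert calculi over both fuzzy~\cite{CR15} and crisp~\cite{RV21} frames. So does its expansion $\KbiG$ with the Baaz Delta~\cite{BFKcrisp,BFKfuzzy}. The further expansion $\KGtwo$ with a De Morgan negation is finitely axiomatised in~\cite{BFKcrisp} over crisp frames with one relation. The rules of these calculi are modus ponens, necessitation, and monotonicity. They are \emph{frame-sound}: if the premises are valid on a frame, then so is the conclusion. For calculi over witnessed models in the language of $\GK$, see~\cite{FFGR26} and the references there.

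\vspace{.5em}
\textbf{The bi-relational logic}
B\'ilkov\'a, Frittella, and Kozhemiachenko~\cite{BFK23} introduced $\KGpm$, in which truth and falsity have their own fuzzy accessibility relations. They proved the symmetry on crisp frames~\cite[Lemma~1]{BFK23} and showed that the $\GK$ theorem $\lozenge{\sim\sim}p\to{\sim\sim}\lozenge p$, where ${\sim}$ is G\"odel negation, fails the second test on fuzzy frames~\cite[Theorem~2]{BFK23}. They gave labelled tableaux for finitely branching frames. Their first open problem is to axiomatise crisp and fuzzy $\KGpm$. The subsequent paper~\cite{BFKfuzzy} embeds the logic into bi-G\"odel modal logic and proves it $\mathsf{PSPACE}$-complete. To our knowledge, neither a Hilbert calculus for $\KGpm$ nor an obstacle to one has been given.

\vspace{.5em}
\textbf{Our results}
We show that no finite frame-sound calculus proves all the valid formulas
\[\lambda_n\coloneqq({\sim\sim}\lozenge p\to\lozenge{\sim\sim}p)\vee\Box^n(\lozenge{\sim\sim}p\to{\sim\sim}\lozenge p),\]
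although they have one variable and belong to the language of $\GK$. More precisely, a frame-sound calculus that proves $\lambda_n$ has an axiom or a rule with more than $\frac n4-1$ modal subformulas (Theorem~\ref{thm:linear}). Throughout, rules are schematic and have no side conditions. A finite frame-sound calculus remains impossible when both relations are equivalences and one of them is crisp (Theorem~\ref{thm:symmetric}).

We then axiomatise the logic over all frames and over finitely branching frames by infinite calculi that match the linear bound up to a constant factor. Over crisp frames, we obtain a finite calculus (Theorem~\ref{thm:complete}). Frame-soundness cannot be dropped from the lower bound: one admissible rule makes both infinite calculi finite (Theorem~\ref{thm:loeb}).

\vspace{.5em}
\textbf{Related techniques}
Fuzzy $\KGpm$ is the intersection of two sets of formulas, one for each test. Intersections of normal modal logics are axiomatised by disjunctions of boxed axioms~\cite[Chapter~4]{CZ97}, and our infinite family follows this pattern. It is well known that an intersection can lose finite axiomatisability; for equational theories of lattices, see~\cite{Jon74}. Here, the two theories are exchanged by a connective of the language, and we must exclude rules as well as axioms.

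Our tool is a \emph{twisted frame}, in which the symmetry is applied at some states only. We combine it with a finite variant of Makinson's recession frame~\cite{Mak69} and with L\"owenheim substitutions from unification theory (cf.~\cite{Ghi00}). The completeness proof is an induction on modal depth in the tradition of~\cite{Fin75,Pat03}, and it uses the rescaling of truth values familiar from~\cite{CMRR17}. Our admissible rule adapts L\"ob's rule $\Box p\to p\,/\,p$, whose admissibility in classical $\mathbf K$ is well known.

\vspace{.5em}
\textbf{Plan of the paper}
Section~\ref{sec:language} fixes the semantics and the notion of a calculus. We introduce twisted frames in Section~\ref{sec:twisted} and use them for the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:calculi} presents the matching calculi, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Language and semantics}\label{sec:language}
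We first recall the operations of bi-G\"odel logic $\biG$ and the semantics from~\cite{BFK23}.

\begin{definition}\label{def:biG}
For $a,b\in[0,1]$, let $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$,
\[a\to b=\begin{cases}1&\text{if }a\leq b\\b&\text{otherwise,}\end{cases}\qquad
a\coimp b=\begin{cases}0&\text{if }a\leq b\\a&\text{otherwise,}\end{cases}\]
${\sim}a=a\to0$, and $\triangle a=1\coimp(1\coimp a)$. These operations and the constants $0,1$ are the \emph{$\biG$ connectives}. A \emph{tautology} is a formula over them whose value is always $1$, or a substitution instance of such a formula.
\end{definition}

\begin{definition}[Frames]
A \emph{frame} is a tuple $\fF=\langle W,R^+,R^-\rangle$ where $W$ is a non-empty set and $R^+,R^-:W\times W\to[0,1]$. We let $s$ range over $\{+,-\}$ and write $\bar s$ for the opposite sign.

A state $u$ is a \emph{successor} of $w$ if $R^s(w,u)>0$ for some $s$. A state $w$ is \emph{crisp} if $R^s(w,u)\in\{0,1\}$ for all $s$ and $u$. A frame is \emph{crisp} if all its states are, \emph{finitely branching} if each state has finitely many successors, \emph{mono-relational} if $R^+=R^-$, and \emph{reflexive} if $R^s(w,w)=1$ for all $s$ and $w$. We write $\All$, $\Fb$, and $\Crisp$ for the classes of all, finitely branching, and crisp frames.
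\end{definition}

\begin{definition}[Language and semantics]\label{def:semantics}
Formulas are built from variables and the constant\footnote{In~\cite{BFK23}, $\one$ abbreviates $p\to p$. We make it primitive only so that substitutions leave it unchanged.} $\one$ using $\neg$, $\wedge$, $\to$, $\Box$, and $\lozenge$. We put $\zero\coloneqq\neg\one$, $\phi\vee\chi\coloneqq\neg(\neg\phi\wedge\neg\chi)$, and $\phi\coimp\chi\coloneqq\neg(\neg\chi\to\neg\phi)$. We define ${\sim}$ and $\triangle$ as in Definition~\ref{def:biG}, and $\leftrightarrow$ as usual.

A \emph{model} is a frame with a valuation $v(p,w)=(v_1(p,w),v_2(p,w))\in[0,1]^2$. The two coordinates are the supports of truth and of falsity. The value of $\one$ is $(1,0)$, and at each state
\begin{gather*}
\neg(x,y)=(y,x),\qquad(x,y)\wedge(x',y')=(x\wedge x',y\vee y'),\\
(x,y)\to(x',y')=(x\to x',y'\coimp y).
\end{gather*}
For $g:W\to[0,1]$, put $[S]g(w)=\inf_u(S(w,u)\to g(u))$ and $\langle S\rangle g(w)=\sup_u(S(w,u)\wedge g(u))$. The modalities act on $f=(f_1,f_2):W\to[0,1]^2$ by\footnote{The clause for $v_2(\lozenge\phi,w)$ in~\cite[Definition~3]{BFK23} is printed with a supremum. We use the infimum, as the proofs and the tableau rules of that paper do.}
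\[\Box^\fF f=([R^+]f_1,\langle R^-\rangle f_2),\qquad\lozenge^\fF f=(\langle R^+\rangle f_1,[R^-]f_2).\]

A formula \emph{holds} in a model if its value is $(1,0)$ at every state. It is \emph{valid} on a frame, or on a class of frames, if it holds in all models there. It is \emph{$v_1$-valid} if the first coordinate of its value is $1$ at all states of these models.
\end{definition}

\begin{remark}\label{rem:derived}
Both $v_1(\cdot,w)$ and $1-v_2(\cdot,w)$ commute with the $\biG$ connectives. In particular, ${\sim\sim}(x,y)=({\sim\sim}x,\triangle y)$. Put $\Box_+\coloneqq\Box$, $\lozenge_+\coloneqq\lozenge$, $\Box_-\coloneqq\neg\lozenge\neg$, and $\lozenge_-\coloneqq\neg\Box\neg$. Then
\begin{equation}\label{eq:modalities}
\Box_sf=([R^s]f_1,\langle R^{\bar s}\rangle f_2),\qquad\lozenge_sf=(\langle R^s\rangle f_1,[R^{\bar s}]f_2).
\end{equation}
We will also use $\boxdot\phi\coloneqq\triangle(\Box_+\triangle\phi\wedge\Box_-\triangle\phi)$. Both coordinates of its value lie in $\{0,1\}$. We have $v_1(\boxdot\phi,w)=1$ iff $v_1(\phi,u)=1$ at all successors $u$ of $w$, and $v_2(\boxdot\phi,w)=0$ iff $v_2(\phi,u)=0$ at all successors $u$ of $w$.
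\end{remark}

\begin{definition}[Calculi]\label{def:calculi}
A \emph{rule} $\Gamma/\phi$ consists of a finite set $\Gamma$ of formulas and a formula $\phi$. It is an \emph{axiom} if $\Gamma=\varnothing$. A \emph{calculus} is a set of rules. Its theorems form the least set closed under all substitution instances of its rules.

A rule $\Gamma/\phi$ is \emph{sound on $\fF$} if, for every substitution $\sigma$, the validity of $\sigma\Gamma$ on $\fF$ implies that of $\sigma\phi$. A calculus is \emph{$\cK$-sound}, or frame-sound for $\cK$, if its rules are sound on each $\fF\in\cK$. It is \emph{$\cK$-complete} if it proves every formula valid on $\cK$.

The \emph{size} of a rule is the number of its distinct subformulas of the form $\Box\psi$ or $\lozenge\psi$, with abbreviations expanded. A calculus is \emph{$k$-bounded} if each of its rules has size at most $k$ or is an axiom of modal depth at most $k$.
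\end{definition}

Every finite calculus is $k$-bounded for some $k$, but a $k$-bounded calculus may be infinite. We will test such calculi against the following formulas.
\begin{align*}
\alpha&\coloneqq\lozenge{\sim\sim}p\to{\sim\sim}\lozenge p&\lambda_n&\coloneqq\beta\vee\Box^n\alpha\\
\beta&\coloneqq{\sim\sim}\lozenge p\to\lozenge{\sim\sim}p&\mu_n&\coloneqq\neg\alpha\to\boxdot^n\alpha
\end{align*}

\begin{lemma}\label{lem:valid}
If $\chi$ and $\chi'$ are $v_1$-valid on $\cK$, then $\neg\chi'\to\chi$ is valid on $\cK$. The formulas $\lambda_n$ and $\mu_n$ are valid on all frames.
\end{lemma}
\begin{proof}
The value of $\neg\chi'\to\chi$ at $w$ is $(v_2(\chi',w)\to1,\ v_2(\chi,w)\coimp1)=(1,0)$.

If $v_1({\sim\sim}\lozenge p,w)<1$, then $v_1(p,u)=0$ whenever $R^+(w,u)>0$, and so $v_1(\lozenge{\sim\sim}p,w)=0$. Thus $\alpha$ is $v_1$-valid, and so are $\Box^n\alpha$ and $\boxdot^n\alpha$. This gives the validity of $\mu_n$ and the $v_1$-validity of $\lambda_n$.

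If $v_2({\sim\sim}\lozenge p,w)<1$, then $v_2(p,u)<1$ for some $u$ with $R^-(w,u)>0$, and so $v_2(\lozenge{\sim\sim}p,w)=0$. Thus $v_2(\beta,w)$ is always $0$, and so is $v_2(\lambda_n,w)$.\qed
\end{proof}

\section{Twisted frames}\label{sec:twisted}
The symmetry used in~\cite[Lemma~1]{BFK23} is the \emph{conflation} $\kappa(x,y)=(1-y,1-x)$, accompanied by the passage from $\fF$ to $\fF^*=\langle W,R^-,R^+\rangle$. The map $\kappa$ is an involution, fixes $(1,0)$ and $(0,1)$, and commutes with $\neg$, $\wedge$, and $\to$.

Conjugating the modalities by this symmetry gives a second way to evaluate them. If we use it at every state, we obtain an isomorphic copy of the usual semantics. In this section, we use it at some states only.

\begin{definition}\label{def:twisted}
A \emph{test frame} is a finite reflexive frame whose relations take values in $\{0,\half,1\}$. A \emph{twisted frame} is a pair $\fT=\langle\fF,X\rangle$ where $\fF$ is a test frame and $X\subseteq W$. Valuations on $\fT$ take values in $\{0,\half,1\}^2$. The propositional connectives are evaluated as before, and for $\heartsuit\in\{\Box,\lozenge\}$,
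\[\heartsuit^\fT f(w)=\begin{cases}\heartsuit^\fF f(w)&\text{if }w\notin X,\\\kappa\bigl(\heartsuit^{\fF^*}(\kappa\circ f)(w)\bigr)&\text{if }w\in X.\end{cases}\]
Validity on $\fT$ is defined as on frames.

A \emph{mirror} of $\fT$ is an involution $\pi$ of $W$ such that $R^+(\pi w,\pi u)=R^-(w,u)$ for all $w,u$, and such that exactly one of $w$ and $\pi w$ is in $X$ whenever $w$ is not crisp.
\end{definition}

\begin{lemma}\label{lem:mirror}
At a crisp state, the two clauses of Definition~\ref{def:twisted} agree. If $\pi$ is a mirror and $v^\pi(p,w)\coloneqq\kappa(v(p,\pi w))$, then $v^\pi(\phi,w)=\kappa(v(\phi,\pi w))$ for all $\phi$ and~$w$.
\end{lemma}
\begin{proof}
Let $w$ be crisp and $U^s=\{u:R^s(w,u)=1\}$. The second clause for $\Box$ gives
\[\kappa\Bigl(\min_{U^-}(1-f_2),\ \max_{U^+}(1-f_1)\Bigr)=\Bigl(\min_{U^+}f_1,\ \max_{U^-}f_2\Bigr)=\Box^\fF f(w).\]
For $\lozenge$, exchange minima and maxima.

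The second claim is proved by induction on $\phi$, and only the modal step needs attention. By the first claim and the definition of a mirror, we may always use one clause at $w$ and the other at $\pi w$. Also, $\pi$ is an isomorphism between $\fF$ and $\fF^*$. If the first clause is used at $w$, then
\[\heartsuit^\fT(\kappa\circ f\circ\pi)(w)=\heartsuit^{\fF^*}(\kappa\circ f)(\pi w)=\kappa\bigl(\heartsuit^\fT f(\pi w)\bigr).\]
If the second is used at $w$, the left-hand side is $\kappa\bigl(\heartsuit^{\fF^*}(f\circ\pi)(w)\bigr)=\kappa\bigl(\heartsuit^\fF f(\pi w)\bigr)$, which is again the right-hand side.\qed
\end{proof}

When a rule fails on a twisted frame, we will cut off the states in $X$ and obtain an ordinary model in which the premises hold and the conclusion does not. This alone does not contradict frame-soundness, which concerns premises that hold under \emph{all} valuations. The next lemma closes the gap. A frame is \emph{strongly connected} if each state can be reached from any other by passing to successors.

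\begin{lemma}\label{lem:loewenheim}
Let $\Gamma/\phi$ be a rule, and let some substitution instance $\sigma\Gamma$ be valid on a twisted frame. Suppose that $\Gamma$ holds and $\phi$ does not hold in some model on a strongly connected test frame $\fG$. Then $\Gamma/\phi$ is not sound on $\fG$.
\end{lemma}
\begin{proof}
On a reflexive frame, twisted or not, the constant functions $(1,0)$ and $(0,1)$ are closed under the propositional connectives and fixed by $\Box$ and $\lozenge$. On the twisted frame, give all variables the constant value $(1,0)$. Let $\sigma_0(p)\in\{\one,\zero\}$ name the resulting value of $\sigma(p)$. The formulas in $\sigma_0\Gamma$ have no variables and have value $(1,0)$ on the twisted frame. Their values on $\fG$ are computed in the same way, so they are valid on $\fG$.

Let $\gamma$ be the conjunction of $\Gamma$ (or $\one$ if $\Gamma=\varnothing$), and let $m$ be the number of states of $\fG$. Put
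\[\upsilon\coloneqq\boxdot^m(\gamma\wedge{\sim}\neg\gamma),\qquad\tau(p)\coloneqq(\upsilon\wedge p)\vee({\sim}\upsilon\wedge\sigma_0(p)).\]
Each of the conditions $v_1(\gamma\wedge{\sim}\neg\gamma,u)=1$ and $v_2(\gamma\wedge{\sim}\neg\gamma,u)=0$ is equivalent to $v(\gamma,u)=(1,0)$. Moreover, any two states of $\fG$ are joined by a path of length exactly $m$. So there are two cases for a model on $\fG$.
\begin{enumerate}
\item If $\Gamma$ holds, then $\upsilon$ is constantly $(1,0)$, and $\tau(p)$ has the values of $p$.
\item Otherwise, $\upsilon$ is constantly $(0,1)$, and $\tau(p)$ has the values of $\sigma_0(p)$.
\end{enumerate}
In both cases, $\tau\Gamma$ holds. Hence $\tau\Gamma$ is valid on $\fG$. The model in the hypothesis falls under the first case, so it refutes $\tau\phi$.\qed
\end{proof}

\section{Lower bounds}\label{sec:lower}
We now place two fuzzy edges far apart and twist the semantics at one of them. The formula $\lambda_n$ detects that the edges are evaluated in different ways, while small rules cannot. The theorem applies, in particular, to $\All$ and $\Fb$.

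\begin{theorem}\label{thm:linear}
Let $\cK$ contain all mono-relational test frames, and let $\cH$ be a $k$-bounded $\cK$-sound calculus. If $n\geq4k+4$, then $\cH$ does not prove $\lambda_n$. Hence no finite calculus is both $\cK$-sound and $\cK$-complete.
\end{theorem}
\begin{proof}
Put $N=4k+4$ and $W=\{-N,\ldots,N\}$. We define $R=R^+=R^-$ by
\[R(i,j)=R(-i,-j)=1\quad\text{for }0\leq i\leq N\text{ and }0\leq j\leq\min(i+1,N),\]
with the exception that $R(N-1,N)=R(1-N,-N)=\half$. All other values are $0$. The outward edges are shown below. Each state also sees itself, $0$, and everything in between.
\[-N\xleftarrow{1/2}1-N\leftarrow\cdots\leftarrow-1\leftarrow0\rightarrow1\rightarrow\cdots\rightarrow\boxed{N-1}\xrightarrow{1/2}N\]
Let $\fT$ be this frame with $X=\{N-1\}$. Only $N-1$ and $1-N$ are not crisp, so $\pi(i)=-i$ is a mirror.

\smallskip
\emph{The formula $\lambda_n$ is not valid on $\fT$.}
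Let $p$ have value $(\half,\half)$ at $\pm N$ and $(0,1)$ elsewhere. This valuation satisfies $v^\pi=v$. At $u=1-N$, we have
\[v(\lozenge p,u)=(\half,1),\qquad v({\sim\sim}\lozenge p,u)=(1,1),\qquad v(\lozenge{\sim\sim}p,u)=(\half,0).\]
Hence $v(\alpha,u)=(1,1)$ and $v(\beta,u)=(\half,0)$. By Lemma~\ref{lem:mirror}, $v(\alpha,N-1)=\kappa(1,1)=(0,0)$. The path $u,0,1,\ldots,N-1$ has $N$ edges, all of degree $1$, and only its last state is in $X$. Since $u$ sees itself, $v_1(\Box^n\alpha,u)=0$ for all $n\geq N$. Thus $v_1(\lambda_n,u)=\half$.

\smallskip
\emph{Every theorem of $\cH$ is valid on $\fT$.}
Suppose not. Then there are a rule $\Gamma/\phi$ of $\cH$ and a substitution $\sigma$ such that $\sigma\Gamma$ is valid on $\fT$, while some valuation $v'$ refutes $\sigma\phi$. Put $v(p,\cdot)=v'(\sigma p,\cdot)$. Then $\Gamma$ holds under $v$, and $v(\phi,w)\neq(1,0)$ for some $w$. Replacing $v$ with $v^\pi$ if necessary, we may assume that $w\leq0$.

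For $1\leq j\leq N-2$, let $\fG_j$ be the restriction of the frame to $\{-N,\ldots,j\}$. It is a strongly connected mono-relational test frame, so it belongs to $\cK$. It contains no state of $X$, and $j$ is its only state that has lost a successor. We equip it with the restriction of $v$.

Suppose first that the rule is an axiom of modal depth at most $k$. Every path from $w$ to $N-2$ is longer than $k$. So $\phi$ has the same value at $w$ in $\fG_{N-2}$ as in $\fT$, which contradicts $\cK$-soundness.

Now suppose that the rule has size at most $k$. For $1\leq i\leq N-2$, the state $i$ is crisp, and its successors are $0,\ldots,i+1$. These sets grow with $i$. Hence each coordinate of the value of a modal subformula at $i$ is a monotone function of $i$. It takes values in $\{0,\half,1\}$, so it changes at most twice. There are at most $4k$ changes in total, but there are $4k+1$ pairs $(i,i+1)$ with $1\leq i\leq N-3$. Choose $i$ in this range such that every modal subformula of the rule has the same value at $i$ and at $i+1$.

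We claim that each subformula of the rule has the same values in $\fG_{i+1}$ as in $\fT$. We argue by induction. Only a modal subformula at the state $i+1$ needs checking. The successors of $i+1$ in $\fG_{i+1}$ are exactly those of $i$ in $\fT$, all with degree $1$. So the new value at $i+1$ is the old value at $i$, which is the old value at $i+1$.

Thus $\Gamma$ holds in our model on $\fG_{i+1}$, and $\phi$ fails at $w$. By Lemma~\ref{lem:loewenheim}, the rule is not sound on $\fG_{i+1}\in\cK$, a contradiction.\qed
\end{proof}

Two consequences need no restriction on the rules. Say that $\Gamma$ \emph{globally entails} $\phi$ over $\cK$ if $\phi$ holds in every model over $\cK$ in which $\Gamma$ holds. The \emph{complex algebra} of $\fF$ is the set of functions $W\to[0,1]^2$ with the operations of Definition~\ref{def:semantics}.

\begin{corollary}\label{cor:algebra}
Let $\cK$ contain all mono-relational test frames. Then global entailment over $\cK$ has no finite axiomatisation, even for finite sets of premises. The variety generated by the complex algebras of frames in $\cK$ is not finitely based.
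\end{corollary}
\begin{proof}
A calculus for global entailment is $\cK$-sound and $\cK$-complete, so it cannot be finite. Next, on ordinary and twisted frames alike, an equation $\phi\approx\chi$ holds iff $\phi\leftrightarrow\chi$ is valid. By the above proof, any finitely many equations of the variety hold in the algebra of $\fT$ once $k$ is large enough. But $\lambda_N\approx\one$ fails there.\qed
\end{proof}

One may hope to recover a finite calculus by imposing the usual conditions on $R^+$ and $R^-$, or by making one of them crisp. We show that this does not help. A \emph{fuzzy equivalence} is a reflexive symmetric relation $S$ such that $S(w,u)\wedge S(u,u')\leq S(w,u')$ for all $w,u,u'$.

\begin{theorem}\label{thm:symmetric}
Suppose that $\cK$ contains one of the following classes:
\begin{enumerate}[label=(\alph*)]
\item all symmetric mono-relational test frames;
\item all test frames where $R^+$ is a crisp equivalence and $R^-$ a fuzzy equivalence;
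\item all test frames where $R^-$ is a crisp equivalence and $R^+$ a fuzzy equivalence.
\end{enumerate}
Then, for every $k$, no $k$-bounded calculus is both $\cK$-sound and $\cK$-complete.
\end{theorem}
\begin{proof}
We treat (a) and (b). For (c), exchange the relations in the construction for (b) and write $\lozenge_-$ for $\lozenge$ in $\alpha$.

Put $N=4(81^k+1)$ and $W=\{0,\ldots,N\}$. Both relations have loops of degree $1$. For $0\leq i<N$, we add an undirected edge $\{i,i+1\}$. Its degree is $\half$ if $i\in\{0,N-1\}$ and $1$ otherwise. In case (a), it belongs to both relations. In case (b), it belongs to $R^-$ for even $i$ and to $R^+$ for odd $i$. Let $\fT$ be this frame with $X=\{N-1,N\}$. Since $N$ is even, $\pi(i)=N-i$ is a mirror.

Give $p$ the value $(\half,\half)$ at $0$ and $N$, and $(0,1)$ elsewhere. Then $v_2({\sim\sim}\lozenge p,1)=1$ and $v_2(\lozenge{\sim\sim}p,1)=0$, so $v(\alpha,1)=(1,1)$. Lemma~\ref{lem:mirror} gives $v(\alpha,N-1)=(0,0)$. Hence $v_1(\neg\alpha,1)=1$ and $v_1(\boxdot^{N-2}\alpha,1)=0$, and $\mu_{N-2}$ is not valid on $\fT$.

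It remains to show that the theorems of a $k$-bounded $\cK$-sound calculus are valid on $\fT$. Otherwise, we obtain $\Gamma/\phi$, $\sigma$, and $v$ as in Theorem~\ref{thm:linear}, with $\phi$ failing at some $w\leq N/2$. If the rule is an axiom of depth at most $k$, it also fails at $w$ in the restriction to $\{0,\ldots,N-2\}$. This restriction is in $\cK$, a contradiction.

So let the rule have size at most $k$. The \emph{profile} of a state lists the values at that state of all $\psi$ such that $\Box\psi$ or $\lozenge\psi$ occurs in the rule. There are at most $9^k$ profiles, and there are $81^k+1$ even numbers from $N/2$ to $N-2$. Among these, choose $i<j$ such that $i$ and $j$ have the same profile, and so do $i+1$ and $j+1$.

Restrict the frame to $\{0,\ldots,j\}$, and join $j$ to $i$ and to $i+1$ by undirected edges of degree $1$. In case (a), add them to both relations. In case (b), add them to $R^-$ only, so that $\{i,i+1,j\}$ becomes an $R^-$-class. The result is a strongly connected test frame in $\cK$ that contains $w$ and no state of $X$.

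Only the crisp states $i$, $i+1$, and $j$ can have different successors than before. Each of them still sees the same set of profiles along each relation. By induction, all subformulas of the rule keep their values. Lemma~\ref{lem:loewenheim} now gives a contradiction.\qed
\end{proof}

\section{Hilbert calculi}\label{sec:calculi}
Theorem~\ref{thm:linear} raises three questions.
\begin{enumerate}
\item Are rules of size $O(n)$ enough for all valid formulas of modal depth $n$?
\item Is there a finite calculus when \emph{both} relations are crisp?
\item Is there a finite calculus if we give up frame-soundness?
\end{enumerate}
We answer all three positively. Throughout this section, $\cK\in\{\All,\Fb,\Crisp\}$, and $\heartsuit$ ranges over $\Box_+,\lozenge_+,\Box_-,\lozenge_-$.

\begin{definition}[Base calculus]
The finite calculus $\cB$ has the following axioms and rules.
\begin{description}
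\item[$\biG$:] a finite calculus for the tautologies, with the rules $p,p\to q\,/\,q$ and $p\,/\,\triangle p$ (we take Baaz's complete calculus~\cite{Baa96} and add axioms that define the remaining $\biG$ connectives);
\item[Neg:] $\neg\neg p\leftrightarrow p$ and the rule $p\to q\,/\,\neg q\to\neg p$;
\item[K:] $(\Box_sp\wedge\Box_sq)\to\Box_s(p\wedge q)$, \ $\lozenge_s(p\vee q)\to(\lozenge_sp\vee\lozenge_sq)$, \ ${\sim}\lozenge_s\zero$;
\item[Mon:] $\boxdot(p\to q)\to(\heartsuit p\to\heartsuit q)$;
\item[Nec:] the rules $p\,/\,\Box_sp$.
\end{description}
\end{definition}

The axioms of $\cB$ hold in every model, and its rules preserve holding in a model. To see this, use Remark~\ref{rem:derived} and note that $\phi\to\chi$ holds iff $v_1(\phi,\cdot)\leq v_1(\chi,\cdot)$ and $v_2(\chi,\cdot)\leq v_2(\phi,\cdot)$. For \textbf{K} and \textbf{Mon}, it then suffices that $[S]$ preserves finite meets, $\langle S\rangle$ preserves finite joins, and both depend only on the values at successors.

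We keep the remaining principles apart, since on fuzzy frames we can only rely on their $v_1$-validity. The first two are forms of Fischer Servi's axioms~\cite{FS84}, which are used for $\GK$ in~\cite{CR15}. The last two are known definitions of crispness (cf.~\cite{BFKcrisp}).

\begin{definition}\label{def:theta}
Consider the formulas
\begin{gather*}
(\Box_sp\wedge\lozenge_sq)\to\lozenge_s(p\wedge q),\tag{F1}\\
(\lozenge_sp\to\Box_sq)\to\Box_s(p\to q),\tag{F2}\\
\Box_s((q\to p)\to q)\to((\Box_sq\to\Box_sp)\to\Box_sq),\tag{W1}\\
\triangle\lozenge_sp\to\lozenge_s\triangle p,\tag{W2}\\
\triangle\Box_sp\to\Box_s\triangle p,\tag{C1}\\
{\sim\sim}\lozenge_sp\to\lozenge_s{\sim\sim}p.\tag{C2}
\end{gather*}
Let $\theta(p,q)$ be the conjunction, over both signs, of F1 and F2, together with W1 and W2 if $\cK=\Fb$, and with C1 and C2 if $\cK=\Crisp$. Put
\[\theta_0\coloneqq\one,\qquad\theta_{n+1}\coloneqq\triangle\theta\wedge\boxdot\theta_n,\qquad\Link_n\coloneqq\neg\theta_n(p',q')\to\theta_n(p,q).\]
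An \emph{$n$-guard} is a non-empty finite conjunction of substitution instances of $\theta_n$. We let $\Lambda_n$ be the set of all $\phi$ such that $\cB\vdash\gamma\to\phi$ for some $n$-guard $\gamma$.
\end{definition}

\begin{lemma}\label{lem:theta}
The formula $\theta$ is $v_1$-valid on $\cK$, and each $\Link_n$ is valid on $\cK$. If $\cK=\Crisp$, then $\theta$ is valid on $\cK$.
\end{lemma}
\begin{proof}
Fix a state $w$. In this proof, a modal formula stands for its $v_1$-value at $w$, and $r_u,p_u,q_u$ stand for $R^s(w,u),v_1(p,u),v_1(q,u)$. F1 follows from the inequality $\Box_sp\wedge r_u\wedge q_u\leq r_u\wedge p_u\wedge q_u$. F2 follows from $(\lozenge_sp\to\Box_sq)\wedge r_u\wedge p_u\leq\Box_sq\wedge r_u\leq q_u$.

On finitely branching frames, suprema and infima are attained. This gives W2. The consequent of W1 is $1$ unless $\Box_sq\leq\Box_sp$ and $\Box_sq<1$. In that case, it equals $\Box_sq$. Choose $u$ with $r_u>q_u=\Box_sq$. Then $p_u\geq r_u\wedge\Box_sp\geq q_u$, so the antecedent is at most $r_u\to q_u=\Box_sq$.

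On crisp frames, C1 and C2 are immediate. By~\eqref{eq:modalities}, $1-v_2$ then also evaluates $\Box_s$ and $\lozenge_s$ as the infimum and supremum over one crisp relation, so $v_2(\theta,w)=0$. Finally, each $\theta_n$ is $v_1$-valid, and Lemma~\ref{lem:valid} applies to $\Link_n$.\qed
\end{proof}

We say that $\phi$ is a \emph{$\biG$-consequence} of $\phi_1,\ldots,\phi_m$ if $(\triangle\phi_1\wedge\ldots\wedge\triangle\phi_m)\to\phi$ is a tautology. A \emph{literal} is a formula $p$ or $\neg p$.

\begin{lemma}\label{lem:derived}
\leavevmode
\begin{enumerate}
\item The theorems of $\cB$ are closed under $\biG$-consequence, the monotonicity rules for $\heartsuit$ and $\boxdot$, and replacement of provable equivalents. Also, $\cB\vdash\theta_{n+1}\to\theta_n$.
\item Each formula of modal depth at most $n$ is equivalent in $\cB$ to one built by the $\biG$ connectives from literals and formulas $\heartsuit\psi$ with $\psi$ of depth less than $n$.
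\item $\Lambda_n$ contains the theorems of $\cB$ and is closed under $\biG$-consequence. All instances of $\theta$ are in $\Lambda_{n+1}$. If $\phi\to\chi\in\Lambda_n$, then $\heartsuit\phi\to\heartsuit\chi\in\Lambda_{n+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Closure under $\biG$-consequence follows from the rule $p\,/\,\triangle p$. With \textbf{Nec}, we derive $p\,/\,\boxdot p$. Then \textbf{Mon} gives monotonicity for $\heartsuit$, and hence for $\boxdot$. Replacement follows, using \textbf{Neg} for $\neg$. The last claim is an induction on $n$.

2. By replacement, $\neg\neg p\leftrightarrow p$, and the definitions of the connectives, $\cB$ proves
\begin{align*}
\neg(\phi\wedge\chi)&\leftrightarrow(\neg\phi\vee\neg\chi),&\neg\Box\phi&\leftrightarrow\lozenge_-\neg\phi,\\
\neg(\phi\to\chi)&\leftrightarrow(\neg\chi\coimp\neg\phi),&\neg\lozenge\phi&\leftrightarrow\Box_-\neg\phi.
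\end{align*}
The claim follows by simultaneous induction for a formula and its negation.

3. A guard is a conjunction of $\one$'s and formulas of the form $\triangle\psi$, so it is two-valued under $\biG$ assignments. Hence, if $\phi$ is a $\biG$-consequence of the $\phi_i$ and the $\gamma_i$ are guards, then $\bigwedge_i\gamma_i\to\phi$ is a $\biG$-consequence of the formulas $\gamma_i\to\phi_i$. The claims about theorems and instances of $\theta$ are immediate.

Finally, let $\cB\vdash\gamma\to(\phi\to\chi)$ with $\gamma=\bigwedge_i\sigma_i\theta_n$, and put $\gamma'=\bigwedge_i\sigma_i\theta_{n+1}$. By \textbf{K} and monotonicity, $\boxdot$ distributes over $\wedge$, so $\cB\vdash\gamma'\to\boxdot\gamma$. Therefore $\cB\vdash\gamma'\to\boxdot(\phi\to\chi)$, and we apply \textbf{Mon}.\qed
\end{proof}

Our aim is to show that $\Lambda_n$ contains every $v_1$-valid formula of depth $n$. We need to build successors that produce prescribed values of boxes and diamonds. The next lemma does this for a chain of formulas with strictly increasing values. Think of $b_i$ and $d_i$ as the values of the box and the diamond of the $i$th formula. A pair $(r,h)$ describes a successor of degree $r$ at which that formula has value $h_i$.

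\begin{lemma}\label{lem:onestep}
Let $l\geq1$, and let $b_0,\ldots,b_l,d_0,\ldots,d_l\in[0,1]$ satisfy
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $b_0\leq\ldots\leq b_l=1$ and $0=d_0\leq\ldots\leq d_l$;
\item $b_i\wedge d_l\leq d_i$ for all $i$;
\item $b_i=1$ or $b_i<d_{i+1}$, for all $i<l$.
\end{enumerate}
Then there is a set $P$ of pairs $(r,h)$, with $0<r\leq1$ and $0=h_0<\ldots<h_l=1$, such that
\[b_i=\inf_{(r,h)\in P}(r\to h_i)\quad\text{and}\quad d_i=\sup_{(r,h)\in P}(r\wedge h_i)\quad\text{for all }i.\]
The set $P$ can be chosen finite if, in addition,
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,start=4]
\item $d_{l-1}<1$, and for all $i<l$, $b_i<b_{i+1}$ or $b_{i+1}=1$.
\end{enumerate}
It can be chosen with $r=1$ in all pairs if, in addition to (i)--(iii),
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,start=5]
\item $d_l\in\{0,1\}$, and $b_{l-1}=1$ implies $b_0=1$.
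\end{enumerate}
\end{lemma}
\begin{proof}
Let $m$ be least such that $b_m=1$. By (ii), $d_m=\ldots=d_l$. If $m=0$, take $P=\varnothing$. So assume that $m\geq1$. For $i<m$, (iii) gives $b_i<d_{i+1}\leq d_l$, and then (ii) gives $b_i\leq d_i$. In particular, $b_0=0$.

For $1\leq j\leq m$, call $(r,h)$ \emph{$j$-fitting} if $r\leq h_j\wedge d_j$ and, for all $i<j$, we have $b_i\leq h_i\leq d_i$ and $h_i<r$. For such a pair, $r\to h_i=r\wedge h_i=h_i$ when $i<j$, whereas $r\to h_i=1$ and $r\wedge h_i=r$ when $i\geq j$. Hence $r\to h_i\geq b_i$ and $r\wedge h_i\leq d_i$ for all $i$. It remains to approach these bounds with fitting pairs.

Take $\varepsilon>0$ such that $(m+1)\varepsilon<d_{i+1}-b_i$ for all $i<m$. For $i<m$, put
\[x_i=\min(b_i+i\varepsilon,\ d_i),\qquad y_i=\max(d_i-(m+1-i)\varepsilon,\ b_i).\]
Both sequences start at $0$, and $x_i,y_i\in[b_i,d_i]$. By the choice of $\varepsilon$, both are strictly increasing and stay below $r=d_m-\varepsilon$. Continue each of them by any $h_m<\ldots<h_l=1$ above $r$. This gives two $m$-fitting pairs. As $\varepsilon$ tends to $0$, the numbers $x_i$, $y_i$, and $r$ tend to $b_i$, $d_i$, and $d_m$, respectively. So the set $P$ of all these pairs is as required.

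Under (v), we have $m=l$ and $d_l=1$. The same pairs remain $m$-fitting when $r$ is replaced with $1$, and they still approach all the bounds.

Under (iv), fix one $\varepsilon$. Since $b_0<\ldots<b_{m-1}<d_m-\varepsilon$, there is an $m$-fitting pair with $r=d_m-\varepsilon$ and $h_i=b_i$ for $i<m$. It attains every $b_i$. Next, for each $1\leq j\leq m$ with $d_{j-1}<d_j$, take $r=d_j$ and $h_i=y_i$ for $i<j$. Continue by $h_j<\ldots<h_l=1$ in $[r,1]$, which is possible because $j=l$ or $r\leq d_{l-1}<1$. This pair is $j$-fitting and attains every $d_i$ equal to $d_j$. Each positive $d_i$ is covered by some such $j$, so finitely many pairs suffice.\qed
\end{proof}

For one relation and without $\neg$, complete calculi for $v_1$-validity on $\All$ and $\Crisp$ are given in~\cite{BFKfuzzy,BFKcrisp}. We also need two relations, finite branching, and control over the depth of the guards, so we give a direct proof.

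\begin{lemma}\label{lem:truth}
If $\phi$ has modal depth at most $n$ and is $v_1$-valid on $\cK$, then $\phi\in\Lambda_n$.
\end{lemma}
\begin{proof}
We use induction on $n$, and we may assume that $\phi$ has the form given by Lemma~\ref{lem:derived}(2). The $v_1$-values of the literals can be chosen independently. So for $n=0$, the formula $\phi$ is a tautology.

For the step to $n+1$, let $\phi$ be built from literals and formulas $\heartsuit\psi$ with $\psi\in\Psi$, where $\Psi$ is a finite set of formulas of depth at most $n$.

\smallskip
\emph{Order types.}
An \emph{order type} $t$ is a partition of $\Psi\cup\{\zero,\one\}$ into non-empty blocks numbered $0,\ldots,l$, with $l=l(t)\geq1$, such that $\zero$ is in block $0$ and $\one$ is in block $l$. Write $t(\psi)$ for the number of the block of $\psi$. Choose $\chi^t_i$ in block $i$, with $\chi^t_0=\zero$ and $\chi^t_l=\one$, and put
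\[\delta_t\coloneqq\bigwedge_{\psi\in\Psi}\triangle(\psi\leftrightarrow\chi^t_{t(\psi)})\wedge\bigwedge_{i<l}{\sim}\triangle(\chi^t_{i+1}\to\chi^t_i).\]
Under any $\biG$ assignment, exactly one $\delta_t$ has value $1$, and the others have value $0$.

Let $\Theta$ be the set of those $t$ for which $v_1(\delta_t,u)=1$ at some state $u$ of some model over $\cK$. For $t\notin\Theta$, the induction hypothesis gives ${\sim}\delta_t\in\Lambda_n$. Hence, for $\psi\in\Psi$, the set $\Lambda_n$ contains
\[\psi\leftrightarrow\bigwedge_{t\in\Theta}(\delta_t\to\chi^t_{t(\psi)})\qquad\text{and}\qquad\psi\leftrightarrow\bigvee_{t\in\Theta}(\delta_t\wedge\chi^t_{t(\psi)}).\]
Put $B^{s,t}_i\coloneqq\Box_s(\delta_t\to\chi^t_i)$ and $D^{s,t}_i\coloneqq\lozenge_s(\delta_t\wedge\chi^t_i)$. By Lemma~\ref{lem:derived} and \textbf{K}, the set $\Lambda_{n+1}$ contains
\begin{equation}\label{eq:split}
\Box_s\psi\leftrightarrow\bigwedge_{t\in\Theta}B^{s,t}_{t(\psi)}\qquad\text{and}\qquad\lozenge_s\psi\leftrightarrow\bigvee_{t\in\Theta}D^{s,t}_{t(\psi)}.
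\end{equation}

\emph{Constraints.}
Fix $s$ and $t\in\Theta$, and drop them from the notation. Using monotonicity, we find the following formulas in $\Lambda_{n+1}$. The numbers match those in Lemma~\ref{lem:onestep}.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $B_i\to B_{i+1}$ and $D_i\to D_{i+1}$ for $i<l$, as well as $B_l$ and ${\sim}D_0$. These are theorems of $\cB$.
\item $(B_i\wedge D_l)\to D_i$. Use F1 with $\delta\to\chi_i$ for $p$ and $\delta\wedge\one$ for $q$.
\item $(D_{i+1}\to B_i)\to B_i$ for $i<l$. Use F2 with $\delta\wedge\chi_{i+1}$ for $p$ and $\delta\to\chi_i$ for $q$. This substitution makes $(p\to q)\to q$ a tautology.
\item If $\cK=\Fb$: ${\sim}\triangle D_{l-1}$, and $(B_{i+1}\to B_i)\to B_{i+1}$ for $i<l$. The first follows from W2 and ${\sim}\lozenge_s\zero$, since ${\sim}\triangle(\delta\wedge\chi_{l-1})$ is a tautology. For the second, use W1 with $\delta\to\chi_i$ for $p$ and $\delta\to\chi_{i+1}$ for $q$. This makes $(q\to p)\to q$ a tautology, so \textbf{Nec} yields the antecedent.
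\item If $\cK=\Crisp$: ${\sim\sim}D_l\to D_l$ and $\triangle B_{l-1}\to B_0$. Use C2 and C1 with the tautologies ${\sim\sim}\delta\to\delta$ and $\triangle(\delta\to\chi_{l-1})\to(\delta\to\zero)$.
\end{enumerate}

\emph{The model.}
It suffices to show that $\phi$ is a $\biG$-consequence of these finitely many formulas and~\eqref{eq:split}. Treat the literals and the formulas $\heartsuit\psi$, $B^{s,t}_i$, $D^{s,t}_i$ as variables. Let $e$ be an assignment in $[0,1]$ that gives all the premises the value $1$.

For each $s$ and $t\in\Theta$, the numbers $b_i=e(B^{s,t}_i)$ and $d_i=e(D^{s,t}_i)$ satisfy the conditions of Lemma~\ref{lem:onestep}. We obtain a set $P^{s,t}$, which is finite if $\cK=\Fb$ and has $r=1$ throughout if $\cK=\Crisp$.

For each $(r,h)\in P^{s,t}$, take a fresh model over $\cK$ with a state $u$ such that $v_1(\delta_t,u)=1$. Some increasing bijection of $[0,1]$ sends each $v_1(\chi^t_i,u)$ to $h_i$. Apply it to both relations and to both coordinates of the valuation. It commutes with the $\biG$ connectives, infima, and suprema, and the frame stays in $\cK$. So we may assume that $v_1(\psi,u)=h_{t(\psi)}$ for all $\psi\in\Psi$.

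Take the disjoint union of all these models and add a state $w$. For each chosen $u$, put $R^s(w,u)=r$, with the corresponding $s$ and $r$. All other new pairs get the value $0$. Let the $v_1$-values of the literals at $w$ agree with $e$. The resulting frame is in $\cK$, and by~\eqref{eq:split},
\[v_1(\Box_s\psi,w)=\min_{t\in\Theta}\ \inf_{(r,h)\in P^{s,t}}(r\to h_{t(\psi)})=\min_{t\in\Theta}e\bigl(B^{s,t}_{t(\psi)}\bigr)=e(\Box_s\psi).\]
In the same way, $v_1(\lozenge_s\psi,w)=e(\lozenge_s\psi)$. Hence $e(\phi)=v_1(\phi,w)=1$.\qed
\end{proof}

We can now combine the two tests for validity.

\begin{theorem}\label{thm:complete}
\leavevmode
\begin{enumerate}
\item Let $\cK\in\{\All,\Fb\}$. The calculus $\cB+\Link_n$ is $\cK$-sound and proves every formula of modal depth at most $n$ that is valid on $\cK$. Hence $\cB+\{\Link_n:n\geq0\}$ is $\cK$-sound and $\cK$-complete.
\item For $\cK=\Crisp$, the finite calculus $\cB+\theta$ is $\cK$-sound and $\cK$-complete.
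\end{enumerate}
\end{theorem}
\begin{proof}
Soundness follows from that of $\cB$ and Lemma~\ref{lem:theta}. In $\cB+\theta$, every guard is provable, so Lemma~\ref{lem:truth} gives the second claim.

For the first, let $\phi$ be valid on $\cK$ and have depth at most $n$. Then both $\phi$ and ${\sim}\neg\phi$ are $v_1$-valid. By Lemma~\ref{lem:truth}, there are $n$-guards $\gamma=\bigwedge_i\gamma_i$ and $\gamma'=\bigwedge_j\gamma'_j$, with $\gamma_i$ and $\gamma'_j$ instances of $\theta_n$, such that
\[\cB\vdash\gamma\to\phi\qquad\text{and}\qquad\cB\vdash(\gamma'\wedge\neg\phi)\to\zero.\]
Apply contraposition to the second formula. Since $\neg\zero=\neg\neg\one$ is a theorem, we get $\neg(\gamma'\wedge\neg\phi)$, and hence $\neg\gamma'\vee\phi$. Each $\neg\gamma'_j\to\gamma_i$ is an instance of $\Link_n$. By the De Morgan law, we obtain $\neg\gamma'\to\gamma$, and so $\neg\gamma'\to\phi$. Thus $\phi$ is provable.\qed
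\end{proof}

\begin{corollary}\label{cor:tight}
Let $\cK\in\{\All,\Fb\}$. Let $k(n)$ be the least $k$ such that some $\cK$-sound calculus with rules of size at most $k$ proves all formulas of modal depth at most $n$ that are valid on $\cK$. Then
\[\tfrac n4-1\ \leq\ k(n)\ \leq\ 4n+O(1).\]
\end{corollary}
\begin{proof}
For $n\geq1$, the formula $\lambda_{n-1}$ has depth $n$, so Theorem~\ref{thm:linear} gives $n\leq4k(n)+4$. For the upper bound, use $\cB+\Link_n$. Each of the $2n$ applications of $\boxdot$ in the definition of $\Link_n$ adds at most two distinct modal subformulas to those of $\theta(p,q)$ and $\theta(p',q')$.\qed
\end{proof}

Finally, we show that frame-soundness in Theorem~\ref{thm:linear} cannot be weakened to \emph{admissibility}, that is, to the preservation of validity on the class as a whole.

\begin{theorem}\label{thm:loeb}
Let $\cK\in\{\All,\Fb\}$. The formulas valid on $\cK$ are exactly the theorems of the finite calculus that extends $\cB$ with the rule
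\[\frac{(\triangle\theta(p,q)\wedge\boxdot z)\to z\qquad(\triangle\theta(p',q')\wedge\boxdot z')\to z'}{\neg z'\to z}.\]
\end{theorem}
\begin{proof}
Substitute $\theta_n(p,q)$ for $z$ and $\theta_n(p',q')$ for $z'$. The premises become instances of $\theta_{n+1}\to\theta_n$, which are provable by Lemma~\ref{lem:derived}(1). The conclusion becomes $\Link_n$. So completeness follows from Theorem~\ref{thm:complete}.

Conversely, take an instance of the rule whose premises are valid on $\cK$, with $\chi$ for $z$ and $\chi'$ for $z'$. Since all instances of $\theta$ are $v_1$-valid, so is $\boxdot\chi\to\chi$. Thus, in any model over $\cK$, a state where $v_1(\chi,\cdot)<1$ has a successor with the same property.

Suppose that $v_1(\chi,w)<1$ in some model over $\cK$. Unravel it from $w$ up to the modal depth of $\chi$. That is, take as states the paths from $w$ of at most this length, give each path the valuation of its last state, and link it to its one-step extensions with the original degrees. The new frame is in $\cK$, and the value of $\chi$ at the root is unchanged. But this frame has no infinite path, a contradiction.

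So $\chi$ is $v_1$-valid, and likewise $\chi'$. By Lemma~\ref{lem:valid}, $\neg\chi'\to\chi$ is valid on $\cK$.\qed
\end{proof}

As Theorem~\ref{thm:linear} requires, this rule is not frame-sound. On a single reflexive state, substituting $\zero$ for $z$ and $z'$ makes both premises valid and the conclusion invalid.

\section{Conclusion}\label{sec:conclusion}
We have answered the axiomatisation question of~\cite{BFK23} for the valid formulas of $\KGpm$. The crisp logic has a finite frame-sound calculus (Theorem~\ref{thm:complete}). The fuzzy logic has none, even over finitely branching frames or when one relation is crisp (Theorems~\ref{thm:linear} and~\ref{thm:symmetric}). Over all frames and over finitely branching frames, the size of frame-sound rules must grow linearly with the modal depth of the formulas to be proved, and linear growth suffices (Corollary~\ref{cor:tight}). In these two cases, one admissible rule replaces the infinite family of axioms (Theorem~\ref{thm:loeb}).

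Our lower bounds need two fuzzy edges far from each other, so they say nothing about transitive \emph{mono-relational} frames. We do not know whether the logic of these frames has a finite frame-sound calculus. For the classes in Theorem~\ref{thm:symmetric}, our argument gives only a logarithmic lower bound on the size of rules, and it would be interesting to find the true order of growth. Finally, our calculi are complete for validity. Whether $\cB+\{\Link_n:n\geq0\}$ also axiomatises global entailment over all frames is left open.

\end{document}
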